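# Randomized Sensing over Matroids with Nearly Linearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a planner learn about its sensors before it can randomize them well against an adversary? Must it examine every location under every intrusion? Given $n$ locations and $m$ scenarios with monotone submodular sensing quality, the RSENSE algorithm of Krause, Roper and Golovin and its successors with multiplicative guarantees use $\Omega(nm)$ function evaluations in the worst case. We introduce GSENSE, a polynomial-time algorithm that, under any matroid constraint, obtains a $1-1/e-\varepsilon$ fraction of the optimal worst-case value with high probability. It uses $\tilde O((n+m)/\varepsilon^2)$ evaluations in expectation, whatever the range of the functions. For fixed $\varepsilon$ this is optimal up to logarithmic factors. GSENSE evaluates infeasible sets, and we show that this is necessary. For arbitrary constraints, we turn any $\alpha$-approximate best-response subroutine into a multiplicative $(\alpha-\varepsilon)$ guarantee with $\tilde O(n/(\alpha\varepsilon^2))$ calls.

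## 1 Introduction

A camera that always points the same way is easy to evade, so a network that guards against intruders should choose its observations at random. Krause, Roper and Golovin [2011] model this choice as a game between a sensing player, who picks a feasible set of locations, and an adversary, who picks a scenario. Their RSENSE algorithm solves the game approximately when each scenario has a monotone submodular sensing quality. Two difficulties remain in large instances. First, the error of RSENSE is additive, so its guarantee is empty when the best achievable detection probability is below the error. Second, every iteration optimizes a mixture of all $m$ scenarios over all $n$ locations. Later work made the error multiplicative [Kawase and Sumita, 2019], but the product $nm$ stayed in the cost.

In this paper, we address both difficulties. For matroid constraints, which include choosing $k$ locations or one setting per camera, our algorithm GSENSE attains the multiplicative ratio $1-1/e-\varepsilon$ with $\tilde O((n+m)/\varepsilon^2)$ expected evaluations. The saving comes from group testing: one evaluation on a union of sets can certify that each of those sets has small value. The result extends, with a constraint-dependent ratio, to other constraints that allow linear optimization and rounding. It also covers the tradeoff between worst-case and average-case performance. For constraints that offer only a best-response subroutine, we give a second algorithm, with multiplicative error and a number of calls that grows only logarithmically in $m$. Our bounds concern evaluations and subroutine calls. The remaining computation is polynomial, but we do not claim that it is nearly linear.

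## 2 The Randomized Sensing Problem

Let $\mathcal V$ be a set of $n\ge2$ locations and $\mathcal I$ a set of $m$ scenarios. Scenario $i$ has a monotone submodular function $F_i:2^{\mathcal V}\to[0,\infty)$ with $F_i(\emptyset)=0$. No upper bound on its values is assumed. An *evaluation* returns $F_i(A)$ for one scenario $i$ and one arbitrary set $A\subseteq\mathcal V$. We write $F_i(s\mid A)=F_i(A\cup\{s\})-F_i(A)$, and we assume exact real arithmetic.

The feasible sets form a family $\mathcal C\subseteq2^{\mathcal V}$. By monotonicity we may take $\mathcal C$ to be closed under subsets. We may also assume that all singletons are feasible, since the covering in Lemma 1 exposes any location that lies in no feasible set. For distributions $P$ on $\mathcal C$ and $Q$ on $\mathcal I$, let $\mathbf M(P,Q)=\mathbb E_{A\sim P,\,i\sim Q}F_i(A)$, and identify sets and scenarios with point masses. The goal is to approach
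$$\mathrm{OPT}=\max_P\mathbf V(P),\qquad\text{where }\mathbf V(P)=\min_i\mathbf M(P,i).$$

The main theorem of Krause et al. [2011] assumes $F_i\le1$ and an $\alpha$-approximation subroutine for monotone submodular maximization over $\mathcal C$. It gives $\mathbf V(P)\ge\alpha\,\mathrm{OPT}-\varepsilon$ after $O(\varepsilon^{-2}\log m)$ calls. Each call is made on a mixture of all the $F_i$, so each value that the subroutine requests costs $m$ evaluations.

GSENSE uses two operations that involve no evaluations. For $x\in[0,1]^{\mathcal V}$, let the random set $S(x)$ contain each $s$ independently with probability $1-e^{-x_s}$, and put $f_i(x)=\mathbb E F_i(S(x))$. Let $K$ be the convex hull of the indicator vectors $1_A$, $A\in\mathcal C$.

- **(L) Linear optimization.** Given weights $d\ge0$, we can find $A\in\mathcal C$ with $d(A)\ge\alpha\max_{A'\in\mathcal C}d(A')$.
- **(R) Rounding.** Given $x\in K$ as an explicit convex combination, we can draw $A\in\mathcal C$ with $\mathbb E F_i(A)\ge c\,f_i(x)$ for all $i$.

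Every matroid satisfies both in polynomial time with $\alpha=c=1$. The greedy algorithm gives (L). Swap rounding [Chekuri et al., 2010] takes a convex combination $x$ of bases and, without consulting the objective, returns a random base. For every submodular function, the expected value of this base is at least that of the set containing each $s$ independently with probability $x_s$. Since independent sets extend to bases and $1-e^{-x_s}\le x_s$, monotonicity gives (R).

## 3 The GSENSE Algorithm

We let both players learn, and arrange that each pays only for the observations that change its state. We first describe the ingredients and then assemble them. Except in Section 3.2, $\alpha,c\in(0,1]$ are constants. Put $\gamma=1-e^{-\alpha}$ and $\beta=c\gamma$.

**Prices and scales.** We begin by estimating the size of every $F_i$ without looking at individual locations. Let $\kappa=n(1+\ln n)/\alpha$.

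**Lemma 1.** *With at most $n$ calls to (L) and $O(m\log n)$ evaluations, we can find numbers $\Lambda_i$ and a distribution $P_0$ on $\mathcal C$ with marginals $u_s\ge1/n$ such that, for the prices $p_s=1/(\kappa u_s)$:*

*(a) $\langle p,x\rangle\le1$ for all $x\in K$;*

*(b) $\Lambda_i\le\mathbf M(P_0,i)$;*

*(c) $F_i(\{s\})\le2\kappa\Lambda_ip_s$, and hence $F_i(A)\le2\kappa\Lambda_i$ for all $A\in\mathcal C$.*

*Proof.* Repeatedly apply (L) to the indicator vector of the uncovered locations, and keep the newly covered ones as a block. This partitions $\mathcal V$ into feasible blocks. Let $P_0$ choose a block with probability equal to its size divided by $n$.

List a feasible set $A$ in the order in which its members were covered. The $r$-th member from the end lies in a block of size at least $\alpha r$. Thus $\sum_{s\in A}1/u_s\le\sum_{r\le n} n/(\alpha r)\le\kappa$, which proves (a).

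For $0\le j\le\lceil\log_2n\rceil$ let $U_j=\{s:u_s\ge2^{-j}\}$, and set $\Lambda_i=\max_j2^{-j}F_i(U_j)$. Order $U_j$ and let $g_s$ be the marginal value of $s$ given its predecessors. Submodularity and monotonicity give $F_i(A)\ge\sum_{s\in A\cap U_j}g_s$. Averaging over $A\sim P_0$ gives $\mathbf M(P_0,i)\ge2^{-j}F_i(U_j)$, which proves (b).

Choosing $j$ with $2^{-j}\le u_s<2^{1-j}$ gives $u_sF_i(\{s\})\le2\Lambda_i$. Together with subadditivity and (a), this proves (c). □

**Group testing.** Both players use the following search.

**Lemma 2.** *Let $F$ be monotone submodular with $F(\emptyset)=0$, and let $U_1,\dots,U_L$ be sets. Let $\tau_1,\dots,\tau_L>0$ be thresholds lying in at most $J$ of the intervals $[2^j,2^{j+1})$. The indices $l$ with $F(U_l)\ge\tau_l$ can be listed in increasing order so that the search through index $L'$ uses*
$$O\Big(\log(2L)\Big(J+\sum_{l\le L'}\min\{1,F(U_l)/\tau_l\}\Big)\Big)$$
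*evaluations of $F$.*

*Proof.* Say that $l$ has class $j$ if $\tau_l\in[2^j,2^{j+1})$. Build a balanced binary tree on the indices. A node is *positive for $j$* if $F$ is at least $2^j$ on the union of the sets of class $j$ below it. Traverse the tree depth first, from left to right. Test every class at the root, and at any other node test only the classes that were positive at its parent. Descend only if some class is positive. By monotonicity, every required index is reached, and the test at its leaf reveals $F(U_l)$.

The number of tests is at most $J$ plus twice the number of positive node–class pairs found. At each depth, the node containing $L'$ contributes at most $J$ pairs. The other visited nodes at that depth are disjoint and lie before $L'$. By subadditivity, the indices of a positive pair satisfy $\sum_l\min\{1,2F(U_l)/\tau_l\}\ge1$. Summing over depths proves the bound. □

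**Linearization.** We use the non-oblivious gradient of Filmus and Ward [2014], in the continuous form of Zhang et al. [2022]. Let $z\in[0,1]$ have density $\alpha e^{\alpha(z-1)}/\gamma$, and define the vector $g_i(x)$ by $g_i(x)_s=\mathbb E\,F_i(s\mid S(zx))$.

**Lemma 3.** *If a distribution $P$ has marginal vector $y$, then*

*(a) $\alpha\,\mathbf M(P,i)\le\langle g_i(x),\alpha y-x\rangle+(\alpha/\gamma)f_i(x)$;*

*(b) $\langle g_i(x),x\rangle\le(\alpha/\gamma)f_i(x)$;*

*(c) $\mathbf M(P,i)\le\langle g_i(x),y\rangle+f_i(x)$.*

*Proof.* For fixed $z$, put $\varphi(z)=f_i(zx)$ and $g^z_s=\mathbb E F_i(s\mid S(zx))$. Differentiation gives $\varphi'(z)=\langle g^z,x\rangle$. Submodularity and monotonicity give $\langle g^z,y\rangle\ge\mathbf M(P,i)-\varphi(z)$. Since $\varphi(z)\le f_i(x)$, this proves (c). Part (a) follows by averaging over $z$, because $\int_0^1e^{\alpha(z-1)}(\alpha\varphi+\varphi')\,dz=f_i(x)$. Part (b) is (a) with $P$ concentrated on $\emptyset$. □

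**The sensing player.** For an accuracy $\eta\le1/4$ and a failure probability $\delta$, set
$$\ell=20\ln\frac{nm}{\eta\delta},\qquad N=\lceil\ell/\eta^2\rceil,\qquad T=\lceil N(m+4\kappa/\eta)\rceil,\qquad\sigma=N/T.$$
The sensing player runs mirror descent for $T$ rounds, using a weighted entropy. For weights $b>0$, let $D_b(y,x)=\sum_jb_j(y_j\ln(y_j/x_j)-y_j+x_j)$. We need the following standard inequality. If $x,x'>0$, $y\ge0$, $|a_j|\le1$ and $\sum_jb_j(a_j-\ln(x'_j/x_j))(y_j-x_j')\le\xi$, then
$$\sum_jb_ja_j(y_j-x_j)\le D_b(y,x)-D_b(y,x')+\sum_jb_ja_j^2x_j+\xi.\tag{1}$$
Indeed, $\sum_jb_j\ln(x_j'/x_j)(y_j-x_j')=D_b(y,x)-D_b(y,x')-D_b(x',x)$. Moreover, maximizing over $x'$ gives $\sum_jb_ja_j(x_j'-x_j)-D_b(x',x)\le\sum_jb_jx_j(e^{a_j}-1-a_j)$, and $e^a-1-a\le a^2$ for $|a|\le1$.

**Lemma 4.** *Suppose that after choosing $x_t\in K$ we receive a set $H_t\subseteq\mathcal V$. Let $G_t$ equal $p$ on $H_t$ and $0$ elsewhere. With polynomially many calls to (L), we can choose the $x_t$, as explicit convex combinations, so that $\Gamma=\sum_t\langle G_t,x_t\rangle$ satisfies*
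$$\sum_t\langle G_t,u\rangle\le2\Gamma+O(\eta N),\qquad\sum_t\langle G_t,\alpha y\rangle\le(1+3\eta)\Gamma+O(\eta N)\quad\text{for all }y\in K.$$

*Proof.* Let $x_1=0$. To obtain $x_{t+1}$, start from $x=x_t$ and increase the concave function
$$\Phi(x)=\eta\langle G_t,x\rangle-D_p(x+u,x_t+u).$$
Let $d=\nabla\Phi(x)$. Apply (L) to the positive part of $d$, and delete the locations with $d_s\le0$ to get a set $A$. If $\langle d,y'-x\rangle>1/T$ for some $y'\in\{1_A,u\}$, replace $x$ by $x+(y'-x)/(2nT)$ and repeat. Otherwise set $x_{t+1}=x$.

The second derivative of $\Phi$ along $y'-x$ has magnitude at most $n\sum_sp_s|y'_s-x_s|\le2n$. Hence each step gains at least $1/(4nT^2)$. As $\Phi$ starts nonnegative and is at most $1$, there are at most $4nT^2$ steps.

At termination, $\langle d,y'-x_{t+1}\rangle\le1/T$ for $y'=u$ and for every $y'\in\alpha K$. Apply (1) to the vectors shifted by $u$, with $b=p$ and $a=\eta1_{H_t}$, and sum over $t$. Since $D_p(y'+u,u)\le2\ln(n+1)$, we obtain
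$$\sum_t\langle G_t,y'-x_t\rangle\le\eta\sum_t\langle G_t,x_t+u\rangle+\frac{1+2\ln(n+1)}{\eta}.$$
The last term is $O(\eta N)$. Taking $y'=u$ gives the first claim, and substituting it back gives the second. □

**The adversary.** Let $v_0=\min_i\Lambda_i$. By Lemma 1, $v_0\le\mathrm{OPT}\le2\kappa v_0$, so we may assume $v_0>0$. A *run* receives a scale $v\ge v_0$ and divides all $F_i$ and $\Lambda_i$ by $v$. In these units, let
$$\mathcal I'=\{i:\Lambda_i\le1/\eta\},\qquad B_i=2\kappa\Lambda_i+m.$$
Scenarios outside $\mathcal I'$ will be served by mixing $P_0$ into the output.

Round $t$ produces a feasible set $A_t$ and a threshold $\theta_t$. For $i\in\mathcal I'$, define
$$h_t(i)=\mathbf 1[\sigma F_i(A_t)\ge\theta_t],\qquad k_i(t)=\min\Big\{2N,\sum_{t'<t}h_{t'}(i)\Big\}.$$
The weight of $i$ is $w_i(t)=e^{-\eta k_i(t)}$ if the counter $k_i(t)$ is below $2N$, and $0$ otherwise. The algorithm does not keep these weights up to date. It stores the last value $\tilde w_i\ge w_i(t)$ that it computed, initially $1$. Let $W_t$ and $\tilde W_t$ be the sums of the true and stored weights at the start of round $t$. Ratios with a zero denominator are read as zero.

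Round $t$ proceeds as follows, with fresh randomness for every draw.

1. Draw $A_t$ from $x_t$ using (R). Let $\theta_t$ be the maximum of $1/T$ and a uniform number in $(0,1]$.
2. *Propose* at most one scenario, choosing $i\in\mathcal I'$ with probability $\sigma B_i\tilde w_i/\tilde W_t$. If $i$ is proposed, compute $w_i(t)$ as follows. Apply Lemma 2 to the sets $A_{t'}$, $t'<t$, not yet searched for $i$, with thresholds $\theta_{t'}/\sigma$, and stop if the counter reaches $2N$. Then *accept* $i$ with probability $w_i(t)/\tilde w_i$. In either case, set $\tilde w_i=w_i(t)$.
3. If $i$ was accepted, draw $z$, a set $S=S(zx_t)$ and a uniform $\theta'\in(0,1]$. Apply Lemma 2 to $F_i(S\cup\cdot)-F_i(S)$ and the singletons to find
$$H_t=\{s:F_i(s\mid S)\ge\theta'B_ip_s\}.$$
Set $Z_t=F_i(A_t)/B_i$. If no scenario was accepted, set $H_t=\emptyset$ and $Z_t=0$.
4. Obtain $x_{t+1}$ from Lemma 4.

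Let $\bar P$ be the uniform distribution on $A_1,\dots,A_T$. The run returns $P=(1-\eta)\bar P+\eta P_0$ and the estimate $\hat v=(v/N)\sum_tZ_t$.

GSENSE starts with $v=2\kappa v_0$. After each run it outputs $P$ if $\hat v\ge\beta v/4$ or $v<2v_0$. Otherwise it halves $v$ and runs again.

**Theorem 1.** *Suppose (L) and (R) hold with constants $\alpha,c$, and let $\varepsilon,\delta\in(0,1/2)$. Run GSENSE with $\eta=\varepsilon/C$, for a sufficiently large constant $C=C(\alpha,c)$. With probability at least $1-\delta$, its output satisfies*
$$\mathbf V(P)\ge\big(c(1-e^{-\alpha})-\varepsilon\big)\,\mathrm{OPT}.$$
*The expected number of evaluations is*
$$O\Big(\frac{n+m}{\varepsilon^2}\log^5\frac{nm}{\varepsilon\delta}\Big).$$
*The number of calls to (L) and (R) and the remaining time are polynomial in $n,m,1/\varepsilon$ and $\log(1/\delta)$. For every matroid the ratio is $1-1/e-\varepsilon$.*

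When all $F_i\le1$, the short output of RSENSE can also be recovered. By Hoeffding's inequality, replacing $P$ with $O(\varepsilon^{-2}\log(m/\delta))$ samples from it loses at most an additive $\varepsilon$, with probability $1-\delta$. This needs no further evaluations.

Theorem 1 is the case $\lambda=1$ of the theorem that we prove next.

### 3.1 Balancing Worst-Case and Average-Case Performance

Given an explicit prior $R$ on scenarios and $\lambda\in[0,1]$, Krause et al. [2011] also consider
$$\mathbf V_\lambda(P)=\lambda\mathbf V(P)+(1-\lambda)\mathbf M(P,R).$$
Let $\mathrm{OPT}_\lambda$ be its maximum. We make two changes to GSENSE.

- We set $v_0=\lambda\min_i\Lambda_i+(1-\lambda)\sum_iR(i)\Lambda_i$. Lemma 1 again gives $v_0\le\mathrm{OPT}_\lambda\le2\kappa v_0$.
- In step 2 we multiply the proposal probabilities by $\lambda$. As further mutually exclusive outcomes, we accept each $i\in\mathcal I$ directly, without a proposal, with probability $\sigma(1-\lambda)R(i)B_i$.

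**Theorem 2.** *With these changes, Theorem 1 holds with $\mathbf V_\lambda$ and $\mathrm{OPT}_\lambda$ in place of $\mathbf V$ and $\mathrm{OPT}$, for every $R$ and $\lambda$.*

*Proof.* Work in the units of a run, so that $v_0\le1$. Then $\mathcal I'$ is nonempty, and the probabilities in step 2 sum to at most $\sigma(m+4\kappa/\eta)\le1$. For feasible $A$ we also have $\sigma F_i(A)\le1$ for $i\in\mathcal I'$, and $\sigma(1-\lambda)\mathbf M(A,R)\le1$. Thus every run is well defined.

Until the last part of the proof, consider a run with $\mathrm{OPT}_\lambda\le1$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Put $w_i=0$ outside $\mathcal I'$, and define
$$r_t(i)=\lambda\frac{w_i(t)}{\tilde W_t}+(1-\lambda)R(i),\qquad X_t=\sigma\sum_ir_t(i)\,\mathbb E_tF_i(A_t),\qquad X=\sum_tX_t.$$
Scenario $i$ is accepted with probability $\sigma B_ir_t(i)$. By Lemma 1(c), $F_i(s\mid S)\le B_ip_s$ and $Z_t\le1$. Therefore
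$$\mathbb E_tZ_t=X_t,\qquad\bar G_t:=\mathbb E_tG_t=\sigma\sum_ir_t(i)g_i(x_t).\tag{2}$$
Rounding gives the first of the following inequalities, and Lemma 3(b) then gives the second:
$$\sigma\sum_ir_t(i)f_i(x_t)\le X_t/c,\qquad\langle\bar G_t,x_t\rangle\le(\alpha/\beta)X_t.\tag{3}$$

We use one concentration bound. If $\xi_t\in[0,1]$ is an adapted sequence with conditional means $\mu_t$, then with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_t\xi_t-\sum_t\mu_t\Big|\le\eta\sum_t\mu_t+\eta N.\tag{4}$$
This follows from Markov's inequality applied to the supermartingales $\exp\sum_{t'\le t}(\pm\eta(\xi_{t'}-\mu_{t'})-\eta^2\mu_{t'})$, since $\ell/\eta\le\eta N$. We apply (4) to $m+O(1)$ sequences, and call the run *good* if all of these applications succeed.

**Upper bound on $X$.** Let $q_t=w(t)/W_t$ and $k_{\min}=\min_{i\in\mathcal I'}k_i(T+1)$. The weights satisfy
$$W_{t+1}\le W_t\big(1-(1-e^{-\eta})\langle q_t,h_t\rangle\big).$$
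In the last round $t\le T$ with $W_t>0$, we have $W_t\ge e^{-\eta k_{\min}}$. Taking logarithms and using $\eta/(1-e^{-\eta})\le1+\eta$ gives
$$\sum_t\langle q_t,h_t\rangle\le1+(1+\eta)\Big(k_{\min}+\frac{\ln m}\eta\Big)\le k_{\min}+O(\eta N).$$
Let $Y_t=\lambda\langle q_t,h_t\rangle+(1-\lambda)\sigma\mathbf M(A_t,R)\in[0,2]$. On every outcome,
$$\sum_tY_t\le\lambda k_{\min}+(1-\lambda)N\,\mathbf M(\bar P,R)+O(\eta N)=O(N).\tag{5}$$
Given $A_t$, the mean of $h_t(i)$ lies between $\sigma F_i(A_t)-1/T$ and $\sigma F_i(A_t)$. Also $W_t\le\tilde W_t$. Hence $\mathbb E_tY_t\ge X_t-1/T$, and so
$$\mathbb E X=O(N).\tag{6}$$
In a good run, (4) applied to $Y_t/2$ gives $X\le\sum_tY_t+O(\eta N)$.

A scenario $i\notin\mathcal I'$ has $\mathbf M(P,i)\ge\eta\Lambda_i>1$, whereas $\mathbf V(P)\le\mathbf V_\lambda(P)\le1$. So the worst scenario for $P$ lies in $\mathcal I'$, and
$$\mu:=\min_{i\in\mathcal I'}\mathbf M(\bar P,i)\le\frac{\mathbf V(P)}{1-\eta}\le\frac1{1-\eta}.$$
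Apply (4) to each sequence $h_t(i)$, revealing $A_t$ before $\theta_t$. In a good run this gives $k_{\min}\le(1+\eta)N\mu+\eta N<2N$. In particular $W_t>0$ in all rounds. Substituting into (5) yields
$$X\le N\,\mathbf V_\lambda(P)+O(\eta N)=O(N).\tag{7}$$

**The effect of outdated weights.** Let $\rho_t=1-w_i(t)/\tilde w_i$ if $i$ is proposed in round $t$, using the stored weight before its update. Let $\rho_t=0$ if there is no proposal. Then $\mathbb E_t\rho_t$ is the probability that a proposal is rejected.

A proposal that finds the counter of $i$ increased by $j$, and still below $2N$, has $\rho_t\le\eta j$. At most one proposal of $i$ finds the counter equal to $2N$. Thus, on every outcome,
$$\sum_t\rho_t\le m(2\eta N+1)\le3m\eta N.\tag{8}$$
Since $B_i\ge m$, we have $\mathbb E_t\rho_t\ge m\sigma\lambda(1-W_t/\tilde W_t)$ whenever $W_t>0$. By (4), a good run therefore satisfies
$$\Delta:=\sum_t\sigma\lambda\big(1-W_t/\tilde W_t\big)=O(\eta N).\tag{9}$$

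**Lower bound on $X$.** Let $P^*$ be optimal, with marginal vector $y^*$. In a good run,
$$\begin{aligned}
\alpha N\,\mathrm{OPT}_\lambda-\alpha\Delta
&\le\alpha\sum_t\sigma\sum_ir_t(i)\,\mathbf M(P^*,i)&&(10)\\
&\le\sum_t\langle\bar G_t,\alpha y^*-x_t\rangle+(\alpha/\beta)X&&(11)\\
&\le O(\eta N)+(\alpha/\beta)X.&&(12)
\end{aligned}$$
Here (10) uses $\mathbf M(P^*,i)\ge\mathbf V(P^*)$ and $\mathbf V(P^*)\le1$. Inequality (11) is Lemma 3(a), combined with (2) and (3). For (12), apply (4) to $\langle G_t,x_t\rangle$ and $\langle G_t,\alpha y^*\rangle$, which lie in $[0,1]$ by Lemma 1(a). Lemma 4 then gives
$$\sum_t\langle\bar G_t,\alpha y^*\rangle\le(1+O(\eta))\sum_t\langle\bar G_t,x_t\rangle+O(\eta N),$$
and the sum on the right is $O(N)$ by (3) and (7).

Combine (7), (9) and (12), and apply (4) to $Z_t$. In the original units, a good run with $v\ge\mathrm{OPT}_\lambda$ satisfies
$$\beta\,\mathrm{OPT}_\lambda-O(\eta)v\ \le\ \hat v\ \le\ \mathbf V_\lambda(P)+O(\eta)v.\tag{13}$$

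**Evaluations in one run.** Return to the units of the run. By (3) and (6), $\mathbb E\Gamma=O(N)$. Lemma 4 then gives $\mathbb E\sum_t\langle G_t,u\rangle=O(N)$. Since $p_su_s=1/\kappa$, it follows that
$$\mathbb E\sum_t|H_t|=O(\kappa N).$$
Lemmas 1(b) and 3(c) give $\Lambda_i\le f_i(x_t)+\langle g_i(x_t),u\rangle$. Hence the expected number of acceptances is
$$\mathbb E\sum_t\sigma\sum_ir_t(i)B_i\le mN+2\kappa\,\mathbb E\Big[X/c+\sum_t\langle\bar G_t,u\rangle\Big]=O((\kappa+m)N).$$
By (8), the expected number of rejections is $O(mN)$.

Consider step 3. The prices lie in $[1/\kappa,n/\kappa]$, so the thresholds have $O(\log n)$ classes. Given $i$ and $S$, put $a_s=F_i(s\mid S)/(B_ip_s)$. Then $\sum_sa_s$ is the conditional mean of $|H_t|$, and
$$\mathbb E\min\{1,a_s/\theta'\}\le1/n+a_s\ln n.$$
By Lemma 2, step 3 costs $O(\ell^2(1+\sum_sa_s))$ in expectation. Over all acceptances this is $O((\kappa+m)N\ell^2)$.

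In step 2 the thresholds have $O(\log T)=O(\ell)$ classes. Lemma 2 charges $O(\ell^2)$ to each proposal, and $O(\ell\,\sigma F_i(A_t)/\theta_t)$ to each round $t$ searched for $i$. A round is charged at most once for $i$, and only if $k_i(t)<2N$. This event is determined before round $t$, and $\theta_t$ is independent of $A_t$ with $\mathbb E[1/\theta_t]=1+\ln T$. Moreover,
$$\mathbb E\sum_t\mathbf 1[k_i(t)<2N]\,\sigma F_i(A_t)\le1+\mathbb E\sum_t\mathbf 1[k_i(t)<2N]\,h_t(i)\le2N+1.$$
So these charges total $O(N\ell^2)$ in expectation for each scenario. Altogether, the run makes
$$O((\kappa+m)N\ell^2)=O((n+m)\ell^4/\eta^2)$$
evaluations in expectation.

**Choosing the scale.** There are $O(\log n)$ runs, and the first has $v\ge\mathrm{OPT}_\lambda$. Take $\eta$ small enough that both error terms in (13) are at most $\beta v/8$, and suppose that all runs so far are good.

If GSENSE continues, then $\hat v<\beta v/4$, and (13) gives $\mathrm{OPT}_\lambda\le v/2$. The next scale is therefore again at least $\mathrm{OPT}_\lambda$. If GSENSE stops, then either $v<2v_0\le2\,\mathrm{OPT}_\lambda$, or $\hat v\ge\beta v/4$ and (13) gives $\mathrm{OPT}_\lambda\ge\beta v/8$. In both cases $v=O(\mathrm{OPT}_\lambda)$. Thus (13) yields
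$$\mathbf V_\lambda(P)\ge(\beta-O(\eta))\,\mathrm{OPT}_\lambda,$$
which is the claimed ratio when $C$ is large enough.

The total failure probability is $O(me^{-\ell}\log n)\le\delta$. A run with $v<\mathrm{OPT}_\lambda$ can occur only after a failure, and Lemma 2 bounds the cost of any run by $O(T^2\ell)$. By the choice of $\ell$, such runs add $O(1)$ to the expected cost. Summing over the runs proves the evaluation bound. The time bound follows from Lemma 4 and the size of $T$. □

### 3.2 Arbitrary Constraint Systems

Some constraints, such as bounds on the length of a patrol, need not allow good rounding. For these we do not obtain nearly linearly many evaluations. Lemma 1 still improves the guarantee of RSENSE, using the same subroutine.

**Theorem 3.** *Let $\mathcal C$ be arbitrary, and suppose a subroutine $\alpha$-approximately maximizes any monotone submodular function over $\mathcal C$. For every $R$, $\lambda$ and $\varepsilon\in(0,1/2)$, a deterministic algorithm finds $P$ with*
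$$\mathbf V_\lambda(P)\ge(1-\varepsilon)^2\alpha\,\mathrm{OPT}_\lambda$$
*using $O\big(\frac{n\log n}{\alpha\varepsilon^2}\log\frac{nm}{\alpha\varepsilon}\big)$ calls to the subroutine.*

*Proof.* The subroutine provides (L), so Lemma 1 applies. Let $i_0$ minimize $\Lambda_i$. If $\Lambda_{i_0}=0$, then $\mathbf V$ is identically zero and one call on $\mathbf M(\cdot,R)$ suffices. Otherwise put $b_i=2\kappa\Lambda_i$ and $\mathcal I''=\{i:\varepsilon\Lambda_i\le b_{i_0}\}$.

We run the multi-scale experts algorithm of Bubeck et al. [2017] on $\mathcal I''$ for $T=\lceil2\kappa(1+\ln(2\kappa m/\varepsilon))/\varepsilon^2\rceil$ rounds. Let $q_1(i)=b_{i_0}/(mb_i)$ for $i\ne i_0$, with the remaining mass on $i_0$. In round $t$, let $A_t$ be the subroutine's answer for $\mathbf M(\cdot,\lambda q_t+(1-\lambda)R)$. Then set
$$q_{t+1}(i)=q_t(i)\exp\big((\nu_t-\varepsilon F_i(A_t))/b_i\big),$$
where $\nu_t$ makes the sum equal to one. Output $P=(1-\varepsilon)\bar P+\varepsilon P_0$, with $\bar P$ uniform on the $A_t$.

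Fix $j\in\mathcal I''$, and let $y$ be the point mass at $j$. Since $q_1(j)\ge\varepsilon/(2\kappa m)$ and $\sum_ib_iq_1(i)\le2b_{i_0}$,
$$D_b(y,q_1)\le b_j\big(1+\ln(2\kappa m/\varepsilon)\big)\le\varepsilon^2T\Lambda_j.$$
Apply (1) with $a_i=-\varepsilon F_i(A_t)/b_i\in[-\varepsilon,0]$ and $\xi=0$. Summing over $t$ and dividing by $\varepsilon T$ gives
$$\frac{1-\varepsilon}T\sum_t\mathbf M(A_t,q_t)\le\mathbf M(\bar P,j)+\varepsilon\Lambda_j\le\frac{\mathbf M(P,j)}{1-\varepsilon}.$$
A scenario $i\notin\mathcal I''$ has $\mathbf M(P,i)\ge\varepsilon\Lambda_i>b_{i_0}\ge\mathbf M(P,i_0)$, so it is not the worst one. Consequently,
$$\mathbf V_\lambda(P)\ge\frac{(1-\varepsilon)^2}T\sum_t\mathbf M\big(A_t,\lambda q_t+(1-\lambda)R\big)\ge(1-\varepsilon)^2\alpha\,\mathrm{OPT}_\lambda.\qquad\square$$

This uses more calls than the additive guarantee of RSENSE. A multiplicative guarantee forces this for any algorithm that mixes the subroutine's answers. If only singletons are feasible and there is one scenario $F_s(A)=|A\cap\{s\}|$ for each location, then every strategy of positive value has $n$ sets in its support.

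## 4 Lower Bounds

For matroids, the ratio $1-1/e$ cannot be improved by a constant with polynomially many evaluations, even when $m=1$ [Nemhauser and Wolsey, 1978]. We now show that the dependence of Theorem 1 on $n+m$ is necessary, as is its use of infeasible sets.

**Proposition 4.** *Let $\mathcal C=\{A:|A|\le1\}$. Suppose an algorithm achieves $\mathbf V(P)\ge0.6\,\mathrm{OPT}$ with probability at least $0.9$ on every instance. Let $Q$ be its worst-case expected number of evaluations.*

*(a) $Q=\Omega(n+m)$.*

*(b) If the algorithm evaluates only feasible sets and $n\ge8m$, then $Q\ge nm/16$.*

*Proof.* (a) Stop the algorithm after $10Q$ evaluations. It still succeeds with probability at least $0.8$.

First let every $F_i(A)$ equal $\min\{1,(|A|+|A\cap\{a\}|)/2\}$ for a uniformly random location $a$. Success requires $P(\{a\})\ge0.2$. This function differs from $\min\{1,|A|/2\}$ only at $\{a\}$. On the latter function, the algorithm evaluates at most $10Q$ singletons and gives mass at least $0.2$ to at most five. Hence $(10Q+5)/n\ge0.8$.

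Next let $F_i(A)=\min\{1,|A|\}$, except that a uniformly random scenario $j$ has $F_j(A)=|A\cap\{a\}|$, where $a$ is uniform on two fixed locations. Success requires $P(\{a\})\ge0.6$. Comparing with the execution that has no exceptional scenario gives $10Q/m+1/2\ge0.8$.

(b) Let $F_i(A)=|A\cap\{a_i\}|$ with independent uniform $a_i$. Then $\mathrm{OPT}\ge1/m$, so success requires $P(\{a_i\})\ge0.6/m$ for each $i$. At most $2m\le n/4$ locations can have this much mass.

Fix $i$, the other hidden locations and the random bits, and simulate the algorithm with $F_i=0$. Suppose the real execution succeeds with at most $n/8$ evaluations of $F_i$. Then $a_i$ is either among the first $n/8$ locations tested for $i$ in the simulation, or among the locations of large mass in its output. This has probability at most $3/8$. So with probability above $1/2$ the algorithm evaluates $F_i$ more than $n/8$ times. Summing over $i$ proves the claim. □

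## 5 Related Work

Randomized strategies for robust submodular maximization have been approached mainly through best responses. Krause et al. [2011] and Chen et al. [2017] combine an approximate best response with the multiplicative weights method of Freund and Schapire [1999], and obtain additive error. Closest to our guarantee is the work of Kawase and Sumita [2019], who truncate the objectives to obtain the ratio $\alpha-\varepsilon$ with a number of calls polynomial in $m$. Hellerstein et al. [2019] give multiplicative guarantees for general games in which the oracle player minimizes a cost, with $O(\varepsilon^{-2}m\log m)$ calls for a constant approximation factor. In contrast, the number of calls in Theorem 3 is nearly linear in $n$ and logarithmic in $m$.

All of these methods optimize mixtures of the $m$ objectives. They therefore spend $\Omega(nm)$ evaluations even with the nearly linear matroid subroutine of Terao [2026]. Wilder [2018] handles exponentially many scenarios, but assumes a best-response oracle for the adversary. For a sum of $m$ functions, which is our case $\lambda=0$, the mini-batch method of Schwartzman [2024] needs $O(nm)$ preprocessing evaluations for its worst-case multiplicative guarantee.

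Letting both players sample goes back to Grigoriadis and Khachiyan [1995], whose sublinear algorithm for matrix games has additive error. Koufogiannakis and Young [2014] obtain multiplicative error after reading the whole matrix. We borrow their use of random thresholds, bounded increments and the removal of satisfied constraints.

Several other ingredients are also known. Lemma 3 is a variant of the non-oblivious inequality cited there, and Harvey et al. [2020] apply mirror descent with first-order regret bounds to submodular maximization over matroids. Updating with an approximate linear oracle follows Kakade et al. [2009] and Garber [2017]. The prices come from the analysis of greedy set cover [Chvátal, 1979]. Group testing originates with Dorfman [1943], and keeping outdated upper bounds is the idea behind lazy greedy [Minoux, 1978]. What is new here is the use of Lemma 1 to remove the dependence on the range of the functions, together with group tests across both locations and past rounds, whose costs are charged to the progress of the two players.

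## 6 Conclusions

We showed that, under a matroid constraint, a randomized sensing strategy within a factor $1-1/e-\varepsilon$ of optimal can be found with $\tilde O((n+m)/\varepsilon^2)$ expected evaluations, provided that arbitrary sets may be evaluated. For fixed $\varepsilon$ this is optimal up to logarithmic factors. For arbitrary constraints, we obtained multiplicative error with a number of best responses nearly linear in $n$. It remains open whether the factor $\varepsilon^{-2}$ is necessary, and whether the computation between evaluations can be made nearly linear as well.

## References

[Bubeck et al., 2017] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

[Chekuri et al., 2010] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

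[Chen et al., 2017] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In *NIPS*.

[Chvátal, 1979] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4.

[Dorfman, 1943] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14.

[Filmus and Ward, 2014] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43.

[Freund and Schapire, 1999] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29.

[Garber, 2017] D. Garber. Efficient online linear optimization with approximation algorithms. In *NIPS*.

[Grigoriadis and Khachiyan, 1995] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18.

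[Harvey et al., 2020] N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In *NeurIPS*.

[Hellerstein et al., 2019] L. Hellerstein, T. Lidbetter, and D. Pirutinsky. Solving zero-sum games using best-response oracles with applications to search games. *Operations Research*, 67.

[Kakade et al., 2009] S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39.

[Kawase and Sumita, 2019] Y. Kawase and H. Sumita. Randomized strategies for robust combinatorial optimization. In *AAAI*.

[Koufogiannakis and Young, 2014] C. Koufogiannakis and N. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 70.

[Krause et al., 2011] A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. In *IJCAI*.

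[Minoux, 1978] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*.

[Nemhauser and Wolsey, 1978] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3.

[Schwartzman, 2024] G. Schwartzman. Mini-batch submodular maximization. arXiv:2401.12478.

[Terao, 2026] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021.

[Wilder, 2018] B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. In *AAAI*.

[Zhang et al., 2022] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*.
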